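# Omniprediction from Logged Decisions: Intervals, Optimality, and the Price of Missing Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** An omnipredictor is a single predictor from which agents with different utilities can each read off a near-optimal decision rule. When decisions change outcomes, omnipredictors are known to be learnable from randomized trials. Logged data are harder to use, because some actions are rarely or never tried. A single agent can respond with pessimism, but agents with opposing utilities need pessimism in opposite directions.

We determine what a shared predictor can achieve from such data. Best responses to a point prediction can have constant regret at every sample size. Max–min responses to one interval per action have regret $O(\gamma\kappa+\Lambda/(\gamma n))$, for all utilities and all benchmark policies at once. Here $\kappa$ measures how poorly the data cover the benchmark, $\Lambda$ is the log-size of the utility and policy classes, and $\gamma$ is a free parameter. No outcome model or overlap condition is needed, the logging policy may be estimated, and the predictor can be made deterministic at a logarithmic cost. For $\Lambda\ge\log n$, these bounds are the entire Pareto frontier up to constants, among all ways of sharing a prediction. In particular, sharing can be polynomially worse than learning separately for each agent. Finally, serving all utilities in polynomial time would yield a polynomial-time learner for DNF formulas, even with randomized data.

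## 1 Introduction

### 1.1 Predictions, utilities, and logged decisions

A predictive model is often built once and then used by parties who want different things. Hospitals share a prognostic model but weigh side effects differently. School districts share an early-warning system but face different costs of intervening. *Omniprediction* (Gopalan et al., 2022) asks for one predictor such that every agent, by optimizing their own utility against it, does as well as the best policy in a benchmark class.

In these examples the action affects the outcome. Kim and Perdomo (2023) extended omniprediction to this setting, which they call *outcome performativity*. Their predictor reports one probability per action. They learn it without assumptions on the true outcome probabilities, from data in which actions were assigned uniformly at random.

**Logged decisions.** Most available data come from an existing policy that strongly favors some actions. For one utility this situation is well understood. Pessimistic methods compete with every policy that the data cover, however badly other policies are covered (Gabbianelli et al., 2024; Wang et al., 2024; Jin et al., 2025). They do so by discounting poorly explored actions. A shared predictor has no obvious way to imitate them, since lowering a probability deters one agent and attracts another. We therefore ask:

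> *Can one predictor, learned from logged data without overlap, give every agent the guarantee they could have obtained by learning on their own?*

We answer this question with matching upper and lower bounds. Intervals deliver that guarantee at any one chosen level of coverage. No shared prediction delivers it at all levels simultaneously.

### 1.2 Preview of results

Let $\mathcal U$ be the class of utilities and $\Pi$ the class of benchmarks. Let $\kappa(\pi)$ be the mean inverse probability that the logging policy takes the action chosen by $\pi$, and let $\Lambda$ be of order $\log(|\mathcal U||\Pi|)$.

Our first result is that point predictions fail. With two agents and one context, some agent has constant regret against a well-covered benchmark (Proposition 2.1).

Our second result is an algorithm that outputs one interval per action (Theorem 4.1). An agent who maximizes worst-case utility over these intervals has regret
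$$
O\Big(\gamma\,\kappa(\pi)+\frac{\Lambda}{\gamma n}\Big)\qquad\text{against every }\pi\in\Pi. \tag{1}
$$
Thus $O(\kappa\Lambda/\varepsilon^2)$ samples suffice to compete, within $\varepsilon$, with all policies having $\kappa(\pi)\le\kappa$. Each agent also receives a lower bound on their own expected utility.

Our third result is that (1) describes every attainable guarantee, up to constants (Theorem 3.1). The lower bound covers any scheme in which an agent's action depends on the shared prediction and on their payoffs in the current context. Agents who learn separately can have regret $\widetilde O(\sqrt{\kappa\Lambda/n})$ for all $\kappa$ at once. A shared predictor that matches this rate at $\kappa=2$ must have regret $\Omega(\min\{1,\kappa\sqrt{\Lambda/n}\})$. Letting each agent choose their own $\gamma$ closes the gap (Corollary 4.2).

Finally, both our algorithm and that of Kim and Perdomo enumerate the utility class. We show that running time polynomial in $\log|\mathcal U|$ is impossible unless DNF formulas are efficiently learnable (Theorem 3.2).

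### 1.3 Related work

The closest work is Kim and Perdomo (2023), whose model we adopt. Their algorithm uses polynomially many randomized samples and accesses $\Pi$ through an optimization oracle, whereas ours enumerates $\Pi$. Perdomo (2025) studies calibration under performativity when the learner can deploy predictors. When actions do not affect outcomes, Okoroafor et al. (2025) show that binary omniprediction costs about as much as minimizing one loss, and Noarov and Roth (2026) obtain deterministic predictors. Theorem 3.1 shows that this equivalence breaks down without overlap.

Several of our tools come from this literature. The split into tests for the induced policy and tests for the benchmarks is due to Gopalan et al. (2023) and Kim and Perdomo (2023). Combining exponential weights with a separate problem at each context is standard in online calibration (Noarov et al., 2025; Farina and Perdomo, 2026). Confining a randomized predictor to confidence intervals before fixing its randomness is an idea of Noarov and Roth (2026). The new ingredient here is a family of one-sided tests whose variance is paid for by the width of the interval at the chosen action.

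For one utility, penalties proportional to inverse propensities and bounds of the form (1) appear in Wang et al. (2024) and Gabbianelli et al. (2024). Our frontier resembles that of Lattimore (2015) for online bandits, though its cause is different. The max–min rule is classical (Gilboa and Schmeidler, 1989), and Kiyani et al. (2025) apply it to conformal sets. Zheng and Jin (2026) use action-indexed sets for one risk-averse agent and require validity only along the induced action. Condition (V) below is an expected-utility version of that requirement. Gopalan et al. (2024) show that auditing decision calibration is hard. Theorem 3.2 applies to all learners, whether or not they audit.

## 2 A framework for omniprediction without overlap

Section 2.1 defines the objective, Section 2.2 defines how agents act on intervals, and Section 2.3 explains why points are not enough.

Let $\mathcal X$ be a countable set of contexts with distribution $D$, and let $\mathcal A$ be a set of $K$ actions. Taking action $a$ in context $x$ yields a binary outcome with mean $p^*(x,a)$, where $p^*$ is arbitrary. The learner observes i.i.d. triples
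$$
X\sim D,\qquad A\sim\mu(\cdot\mid X),\qquad Y\sim\mathrm{Ber}(p^*(X,A)).
$$
The logging policy $\mu$ may assign probability zero to some actions. It is known to the learner until Section 4.

### 2.1 Regret and coverage: the population-level problem

A utility is a function $u:\mathcal X\times\mathcal A\times\{0,1\}\to[0,1]$. We extend it to $p\in[0,1]$ by
$$
u(x,a,p)=u(x,a,0)+p\,w_u(x,a),\qquad w_u(x,a)=u(x,a,1)-u(x,a,0).
$$
The value of a policy $\pi:\mathcal X\to\mathcal A$ is $V_u(\pi)=\mathbb E[u(X,\pi(X),p^*(X,\pi(X)))]$. The learner is given finite classes $\mathcal U$ and $\Pi$. If agent $u$ follows the rule $f_u$, their *regret* against $\pi\in\Pi$ is $V_u(\pi)-V_u(f_u)$.

We measure the coverage of $\pi$ by
$$
\kappa(\pi)=\mathbb E\Big[\frac1{\mu(\pi(X)\mid X)}\Big],\qquad
\Psi_\gamma(\pi)=\mathbb E\Big[\min\Big\{1,\frac{\gamma}{\mu(\pi(X)\mid X)}\Big\}\Big].
$$
Under uniform randomization, $\kappa(\pi)=K$. Always $\Psi_\gamma(\pi)\le\gamma\kappa(\pi)$, and $\Psi_\gamma(\pi)$ can be small even when $\kappa(\pi)=\infty$.

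### 2.2 Interval predictors and interval-based actions

An *interval predictor* assigns a nonempty closed interval $C(x,a)\subseteq[0,1]$ to each context and action. Agent $u$ computes
$$
f_u(x)=\operatorname*{argmax}_{a\in\mathcal A}\ \min_{p\in C(x,a)}u(x,a,p),\qquad
\nu_u(x)=\max_{a\in\mathcal A}\ \min_{p\in C(x,a)}u(x,a,p), \tag{2}
$$
breaking ties by a fixed order on $\mathcal A$. A *point predictor* is the case in which all intervals are singletons, and (2) is then the best response used by Kim and Perdomo. A *randomized* predictor draws its intervals at random given $x$, and all expectations include this draw.

We do not require $p^*(x,a)\in C(x,a)$, which would force vacuous intervals at unseen contexts. We call $C$ a *$(\gamma,\varepsilon)$-omnipredictor* if, for all $u\in\mathcal U$ and $\pi\in\Pi$,
$$
V_u(f_u)\ \ge\ \mathbb E[\nu_u(X)]-\varepsilon, \tag{V}
$$
$$
\mathbb E[\nu_u(X)]\ \ge\ V_u(\pi)-8\Psi_\gamma(\pi)-\varepsilon. \tag{S}
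$$
Condition (V) says that the promised utility is valid on average. Condition (S) says that the promise is sharp relative to covered benchmarks. Together they bound regret by $8\Psi_\gamma(\pi)+2\varepsilon$.

### 2.3 Can a point predictor do the job?

A point predictor must report some probability for a poorly explored action, and any report attracts some agent. The proof of the next result is in Appendix A.1.

**Proposition 2.1.** *Let $\mu_0\in[0,1/2]$ and $\Delta=\min\{1/4,\ 1/(20\sqrt{n\mu_0})\}$. There is a problem with one context, two actions logged with probabilities $1-\mu_0$ and $\mu_0$, two utilities, and one benchmark with $\kappa(\pi)\le2$, such that the following holds. For every learner that maps $n$ samples to a possibly randomized point predictor, there is a $p^*$ under which some agent has regret at least $\Delta/4$ with probability at least $0.4$.*

The regret of a point predictor is thus governed by an action that no benchmark takes. At $\mu_0=0$ it is at least $1/16$ for every $n$.

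## 3 Optimal guarantees for a shared predictor

We now compare intervals with all other ways of sharing a prediction, and then consider running time.

### 3.1 The frontier of attainable regret

Call a learner *local* if, given its output, the distribution of agent $u$'s action at $x$ depends on $u$ only through the payoff table $u(x,\cdot,\cdot)$. Point predictors and interval predictors are local. So is any scheme that sends an arbitrary message about $x$, which agents then combine with their current payoff table. Examples include sets of distributions and posteriors over $p^*(x,\cdot)$.

A *profile* is a nondecreasing function $\rho:[1,\infty)\to(0,\infty)$. A learner *attains $\rho$ at $(n,N)$* if, on every problem with $|\mathcal U|(|\Pi|+1)\le N$, it uses $n$ samples and with probability at least $3/4$ satisfies
$$
V_u(\pi)-V_u(f_u)\le\rho(\kappa(\pi))\quad\text{for all }u\in\mathcal U\text{ and all }\pi\in\Pi\text{ with }\kappa(\pi)<\infty.
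$$
The following theorem is proved in Appendix A.2.

**Theorem 3.1 (Pareto frontier).** *Let $n\ge2$ and $N\ge\max\{n,2^{21}\}$, and put*
$$
\rho_\gamma(\kappa)=\min\Big\{1,\ \gamma\kappa+\frac{\log N}{\gamma n}\Big\}.
$$
*There are absolute constants $c_0,c_1>0$ such that:*

1. *For every $\gamma>0$, a learner that outputs a randomized interval predictor attains $c_1\rho_\gamma$ at $(n,N)$.*
2. *If a local learner attains $\rho$ at $(n,N)$, then $\rho(\kappa)\ge c_0\rho_\gamma(\kappa)$ for all $\kappa\ge2$, where $\gamma=\log N/(n\rho(2))$.*

*Part 2 holds already for two actions, two constant benchmarks, and known $D$.*

Hence no richer message improves on intervals by more than a constant factor. The obstruction is a conflict between agents. One agent cares about the whole population and needs a rarely logged action to be adopted once it looks good on average. Other agents care about small subgroups, where the data cannot rule out harm. Within a subgroup the two kinds of agent have the same payoffs, so they must act alike.

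### 3.2 The cost of computation

Let $\mathcal U_m$ consist of all utilities that ignore the context and take values in $\{0,1/m,\dots,1\}$. Since $\log|\mathcal U_m|=2K\log(m+1)$, polynomially many randomized samples suffice for this class. When $\Pi$ is an explicit list, each single utility can also be optimized over $\Pi$ in polynomial time. Serving them together is much harder, as we prove in Appendix A.3.

**Theorem 3.2.** *Let $\mathcal X=\{0,1\}^d$ and let $\mu$ be uniform. Suppose an algorithm takes $m$, $\varepsilon$ and a list $\Pi$ of $K$ circuits, and runs in time polynomial in $d,K,m,1/\varepsilon$ and the size of $\Pi$. Suppose that, with probability at least $3/4$, it outputs a circuit computing a possibly randomized interval predictor with regret at most $\varepsilon$ for all $u\in\mathcal U_m$ and $\pi\in\Pi$. Then DNF formulas are PAC learnable in polynomial time under arbitrary distributions.*

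This conclusion is false if local pseudorandom generators with arbitrary polynomial stretch exist (Daniely and Vardi, 2021). It is also false under the random $k$-SAT assumption of Daniely and Shalev-Shwartz (2016). The theorem covers point predictors, so it applies to the original problem of Kim and Perdomo.

**Summary of theoretical results.** Point predictors fail without overlap, and intervals are statistically optimal among all local schemes. Sharing has two costs: all agents must use the same degree of caution, and rich utility classes are computationally hard to serve.

## 4 Constructing interval omnipredictors

Fix $\gamma\in(0,1]$ and $\delta\in(0,1)$. The algorithm uses an estimate $\hat\mu$ of the logging policy, obtained independently of the sample. Write
$$
\beta(x,a)=\frac{\gamma}{\hat\mu(a\mid x)}\in(0,\infty],\qquad
H^2=\mathbb E\sum_a\Big(\sqrt{\mu(a\mid X)}-\sqrt{\hat\mu(a\mid X)}\Big)^2,
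$$
$$
N=|\mathcal U|(|\Pi|+1),\qquad \Lambda=\log(4N/\delta),\qquad \iota=\log(12n/\delta).
$$
The intervals will have radius at most $\beta$. The task is to learn their centers.

**Data splitting.** We use two folds of $n$ samples each. The first restricts predictions at frequent contexts, and the second is used to learn the centers.

**Step 1: confidence boxes.** Let $n_{x,a}$ and $\bar y_{x,a}$ be the count and mean outcome of $(x,a)$ in the first fold. Set
$$
I(x,a)=\Big[\bar y_{x,a}-\sqrt{\iota/(2n_{x,a})},\ \bar y_{x,a}+\sqrt{\iota/(2n_{x,a})}\Big]\cap[0,1],
$$
with $I(x,a)=[0,1]$ if $n_{x,a}=0$. Let $\ell(x,a)$ be its length and let $I(x)=\prod_aI(x,a)$. A center $p\in I(x)$ defines the intervals
$$
C_p(x,a)=[p_a-\beta(x,a),\ p_a+\beta(x,a)]\cap I(x,a). \tag{3}
$$

**Step 2: one-sided tests.** A test $k$ maps $(x,p)$ to an action $a_k$ and a coefficient $c_k\in[-1,1]$. Below, $w_u,\beta,I,\ell$ are evaluated at $(x,a_k)$. There are $N$ tests.

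- For each $u$, let $a_k$ be the action (2) under $C_p$. Set $c_k=w_u$ if $w_u\neq0$ and $p_{a_k}-\operatorname{sgn}(w_u)\beta$ lies in the interior of $I$. Otherwise set $c_k=0$.
- For each $(u,\pi)$, let $a_k=\pi(x)$ and $c_k=-w_u\mathbf 1\{\beta<\ell\}$.

In both cases,
$$
c_k\ne0\quad\Longrightarrow\quad\beta(x,a_k)<\ell(x,a_k)\le1. \tag{4}
$$
Put $b_k=|c_k|\beta(x,a_k)$, with $b_k=0$ when $c_k=0$.

**Step 3: learning the centers.** Process the second fold in order. In round $t$, give test $k$ probability $q_{t,k}\propto\exp(\sum_{s<t}Z_{s,k})$, where the scores $Z_{s,k}$ are defined in (5). For a context $x$, let
$$
F(p)=\sum_kq_{t,k}\,c_k(x,p)\,e_{a_k(x,p)}\in\mathbb R^K,
$$
where $e_a$ is a coordinate vector. Starting from the midpoint $p^1$ of $I(x)$, iterate $p^{j+1}=\operatorname{Proj}_{I(x)}(p^j-F(p^j)/n)$. Let $Q_t(x)$ be uniform on the first $Kn^2$ iterates.

Draw $p\sim Q_t(X_t)$, evaluate all tests at $(X_t,p)$, and set
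$$
Z_{t,k}=\frac{\gamma}{40}\left(\frac{c_k\,\mathbf 1\{A_t=a_k\}\,(p_{a_k}-Y_t)}{\hat\mu(a_k\mid X_t)}-\frac{b_k}{4}\right), \tag{5}
$$
with $Z_{t,k}=0$ when $c_k=0$.

**Step 4: output.** Let $Q(x)=\frac1n\sum_tQ_t(x)$. The randomized predictor draws $p\sim Q(x)$ and reports (3). The deterministic predictor draws one center $p(x)\sim Q(x)$ for each $x$, independently across contexts, and fixes it.

Training, and each evaluation of the randomized predictor, take $\operatorname{poly}(n,K,N)$ operations. The guarantee is proved in Appendix A.4.

**Theorem 4.1.** *With probability at least $1-\delta$, both outputs are $(\gamma,\varepsilon)$-omnipredictors, with*
$$
\varepsilon=\frac1\gamma\Big(\frac{81\Lambda}{n}+38H^2\Big)\ \ \text{(randomized)},\qquad
\varepsilon=\frac1\gamma\Big(\frac{337\,\iota\Lambda}{n}+38H^2\Big)\ \ \text{(deterministic)}.
$$

**Remark (Unknown logging policy).** Suppose $\mu$ belongs to a known finite class $\mathcal M$, and let $\hat\mu$ maximize the likelihood on $n$ further samples. Apply Markov's inequality to the square root of the likelihood ratio. A candidate at squared distance $H^2$ is then at least as likely as $\mu$ with probability at most $(1-H^2/2)^n$. So $H^2\le2\log(|\mathcal M|/\delta)/n$ with probability $1-\delta$, and estimating $\mu$ only adds $O(\log|\mathcal M|)$ to $\Lambda$.

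Condition (V) lets an agent compare predictors built with different values of $\gamma$. This comparison is not local, and it escapes the lower bound. The proof is in Appendix A.5.

**Corollary 4.2.** *Let $\mu$ be known, and put $\Gamma=\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$ and $\Lambda'=\log(8N|\Gamma|/\delta)$. From $3n$ samples one can compute randomized interval predictors $(C^\gamma)_{\gamma\in\Gamma}$ and a level $\gamma(u)$ for each agent with the following property. With probability at least $1-\delta$, every agent $u$ acting on $C^{\gamma(u)}$ has regret $O(\sqrt{\kappa(\pi)\Lambda'/n})$ against every $\pi\in\Pi$.*

## Discussion

Omniprediction under outcome performativity does not require a randomized trial. One interval per action suffices, and its radius determines which point of the optimal frontier is attained.

Our results assume binary outcomes and no unobserved confounding. The lower bound uses context-dependent utilities and $N\ge n$, so smaller or more structured classes may allow better adaptation. The deterministic predictor loses a logarithmic factor and uses an independent seed for each context. We do not know whether that factor is necessary, or whether the optimal rate can be reached with only oracle access to $\Pi$.

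## Appendix A: Technical proofs

We use two elementary facts. First, $e^z\le1+z+z^2$ for $|z|\le1$. Second, bounding relative entropy by the $\chi^2$-divergence gives
$$
\mathrm{kl}\big(\tfrac12-\Delta\,\big\|\,\tfrac12+\Delta\big)\le\tfrac{64}{3}\Delta^2\qquad\text{for }0\le\Delta\le\tfrac14. \tag{6}
$$

### A.1 Proof of Proposition 2.1

Action $0$ always has outcome $0$ and gives both agents utility $(1-\Delta)/2$. Action $1$ is logged with probability $\mu_0$, and its utilities are $u_+(1,y)=y$ and $u_-(1,y)=1-y$. The benchmark always takes action $0$.

For any prediction $p$ for action $1$, we have $\max\{p,1-p\}>(1-\Delta)/2$, so at least one agent takes it. Given the learned predictor, let $\phi_\pm$ be the probability that $u_\pm$ takes action $1$. Then $\phi_++\phi_-\ge1$.

Let $P_\pm$ be the law of the experiment when action $1$ has mean $\frac12\pm\Delta$. Under $P_-$, agent $u_+$ has regret $\phi_+\Delta/2$. Under $P_+$, agent $u_-$ has regret $\phi_-\Delta/2$. By (6) and Pinsker's inequality,
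$$
\mathrm{TV}(P_-,P_+)\le\sqrt{\tfrac{32}{3}n\mu_0\Delta^2}<0.2.
$$
Therefore $P_-(\phi_+\ge\frac12)+P_+(\phi_-\ge\frac12)\ge0.8$, and one of the two terms is at least $0.4$. ∎

### A.2 Proof of Theorem 3.1

For $\gamma\le1$, Part 1 follows from Theorem 4.1 with $\hat\mu=\mu$, $\delta=1/4$ and folds of size $\lfloor n/2\rfloor$, together with the trivial regret bound of $1$. For $\gamma>1$ the trivial bound suffices. We prove Part 2.

**Step 1: the instances.** Fix $\kappa\ge2$ and write $r=\rho(2)\le R=\rho(\kappa)$. Suppose $R\le1/144$, and set
$$
\Delta=36R\le\tfrac14,\qquad \theta=\frac r{9R}\le\tfrac19,\qquad M=\lfloor N/3\rfloor-1\ge N/4.
$$
Contexts $x\in\{0,1\}^M$ have independent $\mathrm{Ber}(\theta)$ coordinates. Action $1$ is logged with probability $1/\kappa$, and action $0$ always has outcome $0$. The benchmarks are the two constant policies, so $\kappa(\pi_0)\le2$ and $\kappa(\pi_1)=\kappa$.

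The *live* table pays $1/2$ for action $0$ and $y$ for action $1$. Agent $u_0$ has the live table everywhere. For $j\in[M]$, agent $u_j$ has the live table when $x_j=1$ and constant payoff $1/2$ otherwise. Thus $|\mathcal U|(|\Pi|+1)=3(M+1)\le N$.

Under $P_0$, let $p^*(x,1)=\frac12+\Delta$. Under $P_j$, let $p^*(x,1)=\frac12+\Delta(1-2x_j)$.

By locality, the learner's output determines a function $\phi(x)\in[0,1]$, the probability that an agent with the live table takes action $1$ at $x$. Define
$$
\bar\phi=\mathbb E[\phi(X)],\qquad \phi_j=\mathbb E[\phi(X)\mid X_j=1],\qquad E_j=\{\bar\phi-\phi_j\ge\tfrac12\}.
$$

**Step 2: $E_j$ is likely under $P_j$.** Under $P_j$, the regret of $u_j$ against $\pi_0$ is $\theta\Delta\phi_j=4r\phi_j$. The regret of $u_0$ against $\pi_1$ is
$$
\Delta\,\mathbb E[(1-\phi(X))(1-2X_j)]\ge\Delta(1-\bar\phi-2\theta).
$$
When the learner's guarantee holds, these regrets are at most $r$ and $R$. Then $\phi_j\le\frac14$ and $1-\bar\phi\le\frac1{36}+\frac29=\frac14$. Hence $P_j(E_j)\ge3/4$.

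**Step 3: some $E_j$ is unlikely under $P_0$.** The functions $(x_j-\theta)/\sqrt{\theta(1-\theta)}$ are orthonormal and have mean zero. For every $\phi$, Bessel's inequality gives
$$
\frac\theta{1-\theta}\sum_{j=1}^M(\phi_j-\bar\phi)^2\le\operatorname{Var}(\phi(X))\le\tfrac14.
$$
So at most $1/\theta$ of the events $E_j$ occur together, and some $j$ has $P_0(E_j)\le1/(\theta M)$.

**Step 4: comparing the two laws.** By (6), $\mathrm{KL}(P_j\|P_0)\le\frac{64}3n\theta\Delta^2/\kappa=3072\,nrR/\kappa$. By data processing, $\mathrm{KL}(P_j\|P_0)\ge P_j(E_j)\log(1/P_0(E_j))-\log2$. Therefore
$$
\frac{3072\,n\,rR}{\kappa}\ \ge\ \frac34\log\frac{rM}{9R}-\log2\qquad\text{whenever }R\le\frac1{144}. \tag{7}
$$

**Step 5: conclusion.** If $R>1/144$, the claim holds because $\rho_\gamma\le1$. Otherwise $r\le1/144$ too, so (7) applies with $\kappa=2$ and $R=r$. Since $N\ge2^{21}$, this gives $1536\,nr^2\ge6$, that is, $16r\ge n^{-1/2}$.

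Return to the given $\kappa$. Using $N\ge n$,
$$
\frac{rM}{9R}\ge16rM\ge\frac{\sqrt N}{4}.
$$
The right side of (7) is therefore at least $\frac14\log N$. With $\gamma=\log N/(nr)$, we obtain $R\ge\gamma\kappa/12288$. Also $R\ge r=\log N/(\gamma n)$. Averaging these two bounds proves Part 2 with $c_0=1/24576$. ∎

### A.3 Proof of Theorem 3.2

Let $\Phi$ be a DNF formula with at most $s$ terms, let $X$ have any distribution on $\{0,1\}^d$, and put $y(x)=1-\Phi(x)$. Set $m=100s$, $\tau=1/m$ and $\varepsilon=\tau^2/(2d)$.

A polynomial-time learner with inverse-polynomial advantage under every distribution can be boosted to a PAC learner (Schapire, 1990). It therefore suffices to produce, with probability $3/4$, a short list containing a possibly randomized hypothesis that predicts $y$ with accuracy at least $\frac12+\tau^2$. Repetition and validation then select a good hypothesis and fix its random bits.

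The list contains the two constants and one further hypothesis $\chi$. If $|\mathbb Ey-\frac12|\ge\tau^2$, a constant works. Assume otherwise. Then some term $T$ of $\Phi$ has $\mathbb P(T(X)=1)\ge1/(4s)=25\tau$.

**Step 1: the decision problem.** There are $K=2d+2$ actions:

- action $0$, with outcome $0$;
- action $\star$, with outcome $y(x)$;
- one action for each literal $i$, whose outcome is the truth value of $i$ at $x$.

Logged samples can be simulated from labeled examples. The class $\Pi$ contains the constant policies $0$ and $\star$. It also contains, for each literal $i$, the policy $\pi_i$ that takes action $i$ when the literal is true and action $0$ otherwise.

Run the assumed algorithm and condition on its success. Let $L_a(x)$ be the lower endpoint of its interval for action $a$. Below, actions with no stated payoff have utility zero, and all utilities belong to $\mathcal U_m$. We evaluate all agents on the same draw of the intervals.

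**Step 2: true literals are reported.** Consider the agent who receives $1-\tau$ from action $0$ and the outcome from action $i$. Policy $\pi_i$ is pointwise optimal for this agent. The agent loses $\tau$ whenever literal $i$ is true and $L_i<1-\tau$, so that event has probability at most $\varepsilon/\tau$. Let $B$ be the union of these events over the $2d$ literals. Then $\mathbb P(B)\le\tau$.

**Step 3: the hypothesis.** Consider the agent who receives $\frac12+\tau$ from action $0$ and the outcome from $\star$. Let $\chi\in\{0,1\}$ indicate that this agent takes $\star$. Their regret against the constant policy $0$ is at most $\varepsilon$, so
$$
\mathbb E[(y-\tfrac12)\chi]\ge\tau\,\mathbb E\chi-\varepsilon. \tag{8}
$$
Moreover, $\chi=0$ implies $L_\star\le\frac12+\tau$.

**Step 4: $\chi$ is often one.** Put $v=\frac12+3\tau$. Consider the agent who receives the outcome from $\star$, and $v$ times the outcome from each literal that negates a literal of $T$.

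If $T(x)=1$, every action gives this agent zero. If $T(x)=0$, one of the negated literals is true. Outside $B$, its worst-case utility is at least $v(1-\tau)\ge\frac12+2\tau$. If also $\chi=0$, the agent does not take $\star$ and so earns at most $v$. Comparing with the constant policy $\star$,
$$
\tfrac12-\tau^2-\varepsilon\ \le\ v(1-25\tau)+\mathbb E\chi+\mathbb P(B)\ \le\ \tfrac12-8.5\tau+\mathbb E\chi.
$$
Hence $\mathbb E\chi\ge6\tau$, and (8) gives $\mathbb E[(y-\frac12)\chi]\ge5\tau^2$. Finally,
$$
\mathbb P(\chi=y)=\tfrac12+2\,\mathbb E[(y-\tfrac12)\chi]-\mathbb E[y-\tfrac12]\ge\tfrac12+9\tau^2.
$$
The term $T$ is used only in the analysis, so $\chi$ can be computed in polynomial time. ∎

### A.4 Proof of Theorem 4.1

Write
$$
g_k(x,p)=c_k\big(p_{a_k}-p^*(x,a_k)\big),\qquad
\sigma(x)=\frac1\gamma\sum_a\Big(\sqrt{\mu(a\mid x)}-\sqrt{\hat\mu(a\mid x)}\Big)^2,
$$
and let $\bar\sigma=\mathbb E\sigma(X)=H^2/\gamma$ and $\eta=\gamma/40$. When a test is fixed, we omit the arguments $(x,a_k)$.

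**Step 1: the boxes are valid and short.** We claim that, with probability at least $1-\delta/4$, all $(x,a)$ satisfy
$$
p^*(x,a)\in I(x,a)\qquad\text{and}\qquad nD(x)\mu(a\mid x)\,\ell(x,a)^2\le8\iota. \tag{9}
$$
Condition on the contexts and actions in the first fold. At most $n$ pairs occur. By Hoeffding's inequality, each violates the first property with probability at most $2e^{-\iota}$.

The second property is immediate when $nD\mu\le8\iota$. There are at most $n$ other pairs. By Chernoff's bound, each has $n_{x,a}\ge nD\mu/2$ except with probability $e^{-\iota}$. On that event, $\ell^2\le2\iota/n_{x,a}\le4\iota/(nD\mu)$.

The total failure probability is at most $3ne^{-\iota}=\delta/4$. From now on, fix a first fold satisfying (9).

**Step 2: the tests imply (V) and (S).** Fix $x$, a center $p\in I(x)$ and a test $k$ belonging to agent $u$. Write $a=a_k$ and $w=w_u(x,a)$. Let $p^\circ$ minimize $u(x,a,\cdot)$ over $C_p(x,a)$.

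For the test indexed by $u$ alone,
$$
\nu_u(x)-u(x,a,p^*)=w(p^\circ-p^*)\le g_k-b_k. \tag{10}
$$
Indeed, if $c_k\ne0$, then $p^\circ=p_a-\operatorname{sgn}(w)\beta$ and equality holds. If $c_k=0$, then either $w=0$ or $p^\circ$ is the endpoint of $I$ that is worst for $u$. Since $p^*\in I$, the left side is then nonpositive.

For the test indexed by $(u,\pi)$,
$$
u(x,a,p^*)-\nu_u(x)\le w(p^*-p^\circ)\le g_k-b_k+2\min\{1,\beta\}. \tag{11}
$$
If $\beta<\ell$, the middle term equals $g_k+w(p_a-p^\circ)\le g_k+b_k$, and $b_k\le\beta<1$. If $\beta\ge\ell$, the middle term is at most $\ell\le\min\{1,\beta\}$, and $g_k=b_k=0$.

We also have
$$
\min\{1,\beta\}\le4\min\{1,\gamma/\mu\}+4\sigma.
$$
This is immediate if $\hat\mu\ge\mu/4$ or $\mu\le\gamma$. Otherwise $\gamma\sigma\ge\mu/4>\gamma/4$, so $4\sigma>1$.

Taking expectations in (10) and (11), we conclude:
$$
\max_k\mathbb E[g_k-b_k]\le\varepsilon_0\quad\Longrightarrow\quad\text{(V) and (S) hold with }\varepsilon=\varepsilon_0+8\bar\sigma. \tag{12}
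$$

**Step 3: each $Q_t$ passes the weighted test.** We use the analysis of projected gradient descent (Zinkevich, 2003). Since $\|F(p)\|_2\le1$, every $z\in I(x)$ satisfies
$$
\|p^{j+1}-z\|^2\le\|p^j-z\|^2-\tfrac2n\langle F(p^j),p^j-z\rangle+\tfrac1{n^2}.
$$
Sum over $j\le Kn^2$, use $\|p^1-z\|^2\le K$, and take $z=p^*(x,\cdot)$. For every $x$, this gives
$$
\sum_kq_{t,k}\,\mathbb E_{p\sim Q_t(x)}[g_k(x,p)]\le\frac1n. \tag{13}
$$
No continuity of $F$ is needed.

**Step 4: exponential moments.** We show that, conditionally on the past, on $X_t=x$ and on the drawn center $p$,
$$
\mathbb Ee^{Z_{t,k}}\le1+\eta(g_k+10\sigma),\qquad
\mathbb Ee^{-Z_{t,k}}\le1-\eta\big(g_k-\tfrac12b_k-10\sigma\big). \tag{14}
$$
This is trivial if $c_k=0$. Otherwise (4) gives $\beta<1$, that is, $\hat\mu>\gamma$. Write $Z_{t,k}=\eta(G-b_k/4)$, where $G$ is the first term in the parentheses in (5). Then $|Z_{t,k}|\le1$.

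We have $\mathbb EG=g_k\mu/\hat\mu$ and
$$
|\mu/\hat\mu-1|\le2\sqrt{\beta\sigma}+\beta\sigma\le\beta/8+9\sigma.
$$
Since $|g_k|\le|c_k|$, it follows that $|\mathbb EG-g_k|\le b_k/8+9\sigma$.

Next, $\mu\le2\hat\mu+2\gamma\sigma$ gives $\mathbb EG^2\le|c_k|\mu/\hat\mu^2\le(2b_k+2\sigma)/\gamma$. Since $b_k\le1$ and $\gamma\le1$,
$$
\mathbb EZ_{t,k}^2\le2\eta^2\big(\mathbb EG^2+b_k^2/16\big)\le\frac{\eta^2}{\gamma}(5b_k+4\sigma)\le\eta\,(b_k/8+\sigma).
$$
Substituting these two estimates into $e^{\pm z}\le1\pm z+z^2$ proves (14).

**Step 5: the randomized predictor.** Let $W_t=\sum_k\exp(\sum_{s\le t}Z_{s,k})$. By (13) and (14),
$$
\mathbb E[W_t\mid\text{past}]\le W_{t-1}\exp\big(\eta/n+10\eta\bar\sigma\big).
$$
Since $W_0=N$, Markov's inequality shows that, with probability at least $1-\delta/4$,
$$
\sum_tZ_{t,k}\le\Lambda+\eta+10\eta n\bar\sigma\qquad\text{for all }k.
$$

Let $m_{t,k}=\mathbb E_{X\sim D,\,p\sim Q_t(X)}[g_k-b_k/2]$, which is determined by the past. By (14), the process
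$$
\exp\Big(\sum_{s\le t}\big[\eta(m_{s,k}-10\bar\sigma)-Z_{s,k}\big]\Big)
$$
is a supermartingale starting at $1$. By Markov's inequality and a union bound, with probability at least $1-\delta/4$,
$$
\eta\sum_tm_{t,k}\le\sum_tZ_{t,k}+\Lambda+10\eta n\bar\sigma\qquad\text{for all }k.
$$
Combining the two bounds and dividing by $\eta n$,
$$
\mathbb E_{X\sim D,\,p\sim Q(X)}\big[g_k-\tfrac12b_k\big]\le\frac{81\Lambda}{\gamma n}+20\bar\sigma\qquad\text{for all }k. \tag{15}
$$
Since $b_k\ge0$, (12) proves the randomized claim.

**Step 6: the deterministic predictor.** Condition on $Q$, assuming (15). Call $x$ *regular* if $\sigma(x)\le1/4$. The other contexts have total probability at most $4\bar\sigma$.

Fix a test $k$, a regular $x$, and a center $p\in I(x)$ with $c_k\ne0$. Then $\hat\mu>\gamma\ge4\gamma\sigma$, which implies $\mu\ge\hat\mu/4$. Put $\lambda=\gamma n/(256\iota)$ and $\lambda_x=\lambda D(x)$. By (9) and then (4),
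$$
\lambda_x\ell^2\le\beta/8,\qquad\text{and hence}\qquad\lambda_x\ell\le1/8.
$$
Since $|g_k|\le|c_k|\ell$ and $b_k\le\ell$, we obtain
$$
|\lambda_xg_k|\le\tfrac18,\qquad\lambda_xb_k\le\tfrac18,\qquad(\lambda_xg_k)^2\le\tfrac18\lambda_xb_k.
$$
Therefore
$$
e^{\lambda_x(g_k-b_k)}\le1+\lambda_x(g_k-b_k)+2(\lambda_xg_k)^2+2(\lambda_xb_k)^2\le1+\lambda_x\big(g_k-\tfrac12b_k\big).
$$
This inequality also holds when $c_k=0$.

Define
$$
\xi_k(x)=(g_k-b_k)(x,p(x))-\mathbb E_{p\sim Q(x)}\big[(g_k-\tfrac12b_k)(x,p)\big].
$$
We have shown that $\mathbb Ee^{\lambda_x\xi_k(x)}\le1$ for every regular $x$. The centers $p(x)$ are independent and $|\xi_k|$ is uniformly bounded, so
$$
\mathbb E\exp\Big(\lambda\sum_{x\text{ regular}}D(x)\xi_k(x)\Big)\le1.
$$
With probability at least $1-\delta/4$, the sum is thus at most $\Lambda/\lambda$ for all $k$.

At every context, $\xi_k\le5/2$, so the irregular contexts contribute at most $10\bar\sigma$. Adding (15),
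$$
\mathbb E\big[(g_k-b_k)(X,p(X))\big]\le\frac{(81+256\iota)\Lambda}{\gamma n}+30\bar\sigma\qquad\text{for all }k.
$$
Since $\iota\ge1$, (12) proves the deterministic claim. The four failure probabilities sum to at most $\delta$. ∎

### A.5 Proof of Corollary 4.2

Apply Theorem 4.1 to the first $2n$ samples for each $\gamma\in\Gamma$, with confidence parameter $\delta/(2|\Gamma|)$. With probability at least $1-\delta/2$, every $C^\gamma$ satisfies (V) and (S) with $\varepsilon_\gamma=81\Lambda'/(\gamma n)$.

Use the remaining $n$ contexts to estimate each $\mathbb E[\nu_u^\gamma(X)]$. By Hoeffding's inequality, with probability at least $1-\delta/2$, all estimates are accurate to within $\sqrt{\Lambda'/n}$. Let $\gamma(u)$ maximize the estimate minus $\varepsilon_\gamma$. By (V) and then (S),
$$
V_u(f_u)\ \ge\ \max_{\gamma\in\Gamma}\big\{\mathbb E[\nu_u^\gamma(X)]-\varepsilon_\gamma\big\}-2\sqrt{\Lambda'/n}
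\ \ge\ V_u(\pi)-\min_{\gamma\in\Gamma}\big\{8\gamma\kappa(\pi)+2\varepsilon_\gamma\big\}-2\sqrt{\Lambda'/n}.
$$
The claim is trivial if $\kappa(\pi)\Lambda'>n$. Otherwise $\sqrt{\Lambda'/(\kappa(\pi)n)}$ lies in $[1/n,1]$, so some $\gamma\in\Gamma$ is within a factor of two of it. Substituting that value and using $\kappa(\pi)\ge1$ completes the proof. ∎
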